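\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{{\mathbb R}}
\def\X{{\mathcal X}}
\def\E{{\mathcal E}}
\def\argmin{{\rm argmin}}

\begin{document}

\title{Ergodic Convergence Rate of Projected Subgradient Method for Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ergodic Rate for Quasiconvex Functions}
\institute{}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case ergodic error of the projected subgradient method on Lipschitz quasiconvex functions, for all non-increasing step-sizes and all averaging weights. With the step-size $R/(L\sqrt s)$, the weights $s^{k/2}$ give the rate $t^{-(k+2)/(2k+6)}$, and the best weights give $\log t/\sqrt t$. In particular, the plain average converges as $t^{-1/3}$, which is faster than with any constant step-size.
\end{abstract}

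\section{Introduction}
We study the optimization problem
\begin{equation*}
x^*\in\argmin_{x\in\X}f(x),
\end{equation*}
where the compact convex set $\X\subset\R^n$ lies in the Euclidean ball $B(x^*,R)$, and $f:\R^n\to\R$ is $L$-Lipschitz and \emph{quasiconvex}, i.e., its sublevel sets are convex.

Starting from $x_1\in\X$, the projected subgradient method (PSG) computes
\begin{equation*}
x_{s+1}=\argmin_{x\in\X}\Vert x-(x_s-\eta_sg_s)\Vert,
\end{equation*}
where $g_s$ is a bounded lower subgradient in the sense of Plastria \cite{Plastria}:
\begin{equation}
\Vert g_s\Vert\le L,\quad f(x_s)-f(v)\le g_s^T(x_s-v)\ \text{ if } v\in\X,\ f(v)<f(x_s). \label{lower}
\end{equation}
For convex $f$, every subgradient satisfies \eqref{lower}. In general, so does every outer normal of length $L$ to $\{f<f(x_s)\}$ at $x_s$, because this set contains the open ball of radius $(f(x_s)-f(v))/L$ around $v$. An example is $L\nabla f(x_s)/\Vert\nabla f(x_s)\Vert$, whenever it is defined.

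Given weights $w_1,\cdots,w_t\ge0$ with sum $1$, the ergodic output is $\bar x=\sum_{s=1}^tw_sx_s$. For convex $f$, Zhu, Zhang and Xia \cite{ZZX} analyzed the step-size
\begin{equation}
\eta_s=\frac{R}{L\sqrt s},~s=1,\cdots,t, \label{size}
\end{equation}
together with the ``weak'' ergodic weights
\begin{equation}
w_s=\frac{s^{k/2}}{\sum_{i=1}^ti^{k/2}},~s=1,\cdots,t. \label{weight}
\end{equation}
They proved that $f(\bar x)-f(x^*)\le 3RL/(2\sqrt t)$ for $k=0$, and that every fixed $k>-1$ gives the same optimal order. More recently they found sharp constants, and showed that weights fixed in advance are as good in the worst case as weights chosen in hindsight \cite{ZZX2}.

For quasiconvex $f$, the rate $\mathcal O(1/\sqrt t)$ is known for the best iterate \cite{Kiwiel,Hazan,Nesterov}, and further rates are available under growth or nondegeneracy conditions \cite{Hu,KL}. Selecting the best iterate requires function values, whereas averaging does not. However, the ergodic analysis rests on Jensen's inequality, and quasiconvexity only provides $f(\bar x)\le\max_sf(x_s)$. Do the averages of \cite{ZZX} still converge, and does the choice of $k$ now matter? To our knowledge, this has not been studied.

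This note answers both questions. Let $\E(\eta,w)$ be the supremum of $f(\bar x)-f(x^*)$ over all $n$, $\X$, $f$, $x_1$ and $g_s$ as above.

\begin{theorem}\label{main}
Let $t\ge2$ and let PSG use the step-size \eqref{size}.

{\rm (i)} For any fixed $k\ge-1$, the weights \eqref{weight} satisfy
\begin{equation*}
\E(\eta,w)=\Theta\left(RL\,t^{-\frac{k+2}{2k+6}}\right),
\end{equation*}
with constants depending only on $k$.

{\rm (ii)} Over all weights, and with absolute constants,
\begin{equation*}
\inf_w\E(\eta,w)=\Theta\left(\frac{RL\log t}{\sqrt t}\right).
\end{equation*}
This order is attained by \eqref{weight} with any $k\ge\frac12\log_2t$.
\end{theorem}

Thus every increase of $k$ improves the exponent, but no weights remove the logarithm. In Section 2, we derive Theorem \ref{main} from a two-sided estimate that covers all weights and all non-increasing step-sizes.

\section{Analysis}
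Replacing $f$ by $(f(x^*+R\,\cdot)-f(x^*))/(RL)$ and $\eta_s$ by $L\eta_s/R$, we assume from now on that $R=L=1$ and $f(x^*)=0$.

Let $\{\eta_s\}$ be positive and non-increasing. We place the $s$-th iterate at the time $\tau_s=\sum_{i<s}\eta_i$, and define the non-increasing function
\begin{equation*}
\eta(\tau)=\begin{cases}1,&\tau<0,\\ \min\{\eta_s,1\},&\tau_s\le\tau<\tau_{s+1}.\end{cases}
\end{equation*}
For $0<a<1$, let
\begin{equation}
J_s(a)=\min\Big\{J\in\{0,1,2,\cdots\}:\ \sum_{j=0}^J\eta\Big(\tau_s-\frac{4^{-j}}{a}\Big)>a\Big\}. \label{depth}
\end{equation}
The terms of this sum are at least $\eta(\tau_s)>0$ and are non-increasing in both $j$ and $a$. Hence $J_s(a)$ is finite and non-decreasing in $a$.

\begin{theorem}\label{general}
For any positive non-increasing step-sizes and any weights,
\begin{equation}
\frac{\Psi}{800}\le\E(\eta,w)\le4\Psi,\quad\text{where }\ \Psi=\inf_{0<a<1}\Big\{a+\sum_{s=1}^tw_s2^{-J_s(a)}\Big\}. \label{bound}
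\end{equation}
The lower bound holds even if $f$ is required to be differentiable at $x_1,\cdots,x_t$, with $g_s=\nabla f(x_s)$ and $\Vert g_s\Vert=1$.
\end{theorem}

We need two lemmas, in which we write $\ell_j=4^{-j}/a$. The first one bounds the distance from each iterate to a sublevel set. Unlike function values, these distances can be averaged. Its proof uses the Moreau envelope as a potential, an idea from \cite{DD}, with a shrinking parameter. The proximal point plays the role of the moving reference point in \cite{ZG}.

\begin{lemma}\label{up}
For any $0<a<1$ and $s\le t$, there is a point $v_s\in\X$ with
\begin{equation*}
f(v_s)\le2a,\qquad \Vert x_s-v_s\Vert\le2\cdot2^{-J_s(a)}+2a.
\end{equation*}
\end{lemma}
\begin{proof}
Let $J=J_s(a)$. If $J=0$, take $v_s=x^*$. Otherwise, \eqref{depth} gives
\begin{equation}
\sum_{j=0}^{J-1}\eta(\tau_s-\ell_j)\le a<1. \label{small}
\end{equation}
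Therefore $\tau_s-\ell_0\in[\tau_m,\tau_{m+1})$ for some $1\le m<s$, and $\eta_m\le a$. For $m\le i\le s$, define
\begin{equation*}
\lambda_i=\ell_J+a+\tau_s-\tau_i,\qquad M_i=\min_{v\in\X}\Big\{f(v)+\frac{\Vert x_i-v\Vert^2}{2\lambda_i}\Big\}.
\end{equation*}
Let $i<s$ and let $v$ attain $M_i$. Comparing $v$ with $x_i$ gives $f(x_i)-f(v)\ge\Vert x_i-v\Vert^2/(2\lambda_i)$. So either $v=x_i$ or \eqref{lower} applies, and in both cases $g_i^T(x_i-v)\ge\Vert x_i-v\Vert^2/(2\lambda_i)$. As the projection is nonexpansive,
\begin{eqnarray*}
\Vert x_{i+1}-v\Vert^2&\le&\Vert x_i-v\Vert^2-2\eta_ig_i^T(x_i-v)+\eta_i^2\\
&\le&\frac{\lambda_{i+1}}{\lambda_i}\Vert x_i-v\Vert^2+\eta_i^2.~~~~({\rm since~}\lambda_{i+1}=\lambda_i-\eta_i)
\end{eqnarray*}
It follows that $M_{i+1}\le M_i+\eta_i^2/(2\lambda_{i+1})$. Since $\eta_i\le a$, we have $\lambda_{i+1}\ge\ell_J+\tau_s-\tau$ for $\tau\in[\tau_i,\tau_{i+1})$. Hence
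\begin{eqnarray}
\sum_{i=m}^{s-1}\frac{\eta_i^2}{\lambda_{i+1}}&\le&\int_0^{\tau_s-\tau_m}\frac{\eta(\tau_s-u)}{\ell_J+u}\,du\nonumber\\
&\le&a\log2+\sum_{j=0}^{J-1}\eta(\tau_s-\ell_j)\log4+a\log2\label{split}\\
&\le&3a,\label{three}
\end{eqnarray}
where \eqref{split} splits the integral into $(0,\ell_J]$, the intervals $(\ell_{j+1},\ell_j]$ with $j<J$, and $(\ell_0,\tau_s-\tau_m]\subset(\ell_0,2\ell_0]$, and \eqref{three} uses \eqref{small}.

Taking $v=x^*$ shows that $M_m\le1/(2\lambda_m)\le a/2$, so $M_s\le2a$. Since $f\ge0$ on $\X$, a point $v_s$ attaining $M_s$ satisfies $f(v_s)\le2a$ and $\Vert x_s-v_s\Vert^2\le4a\lambda_s=4(4^{-J}+a^2)$. \qed
\end{proof}

For the second lemma, we construct a trajectory of PSG on a convex function, along which one coordinate is positive only when the error is large. Averaging keeps this coordinate positive, and a quasiconvex modification penalizes it without changing the trajectory. As in the last-iterate lower bound of \cite{Harvey}, each iteration uses a fresh coordinate and the error accumulates over time scales.

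\begin{lemma}\label{low}
Let $0<a<1$, let $J\ge0$ be an integer with $2^Ja\le1$, and let $W_J$ be the total weight of $S=\{s\le t:J_s(a)=J\}$. There is an instance with $g_s=\nabla f(x_s)$ and $\Vert g_s\Vert=1$ for all $s\le t$ such that
\begin{equation*}
f(\bar x)-f(x^*)\ge\min\Big\{\frac a{100},\ \frac{W_J}{64\cdot32^J}\Big\}.
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Step 1: time windows.} Divide $[0,\infty)$ into the cells $[i\ell_J,(i+1)\ell_J)$, and group them according to $i$ modulo $8\cdot4^J$. Choose the group for which the indices $s\in S$ with $\tau_s$ in its cells have the largest total weight. From each of its cells that meets $\{\tau_s:s\in S\}$, select the largest such time. The selected times form a finite set $P$. They are at least $7\ell_0$ apart, and
\begin{equation}
\sum_{p\in P}\ \sum_{s:\ p-\ell_J\le\tau_s\le p}w_s\ge\frac{W_J}{8\cdot4^J}. \label{mass}
\end{equation}

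For $p\in P$, put $\theta_{p,j}=\min\{a,\eta(p-\ell_j)\}$. By \eqref{depth}, $\sum_{j=0}^J\theta_{p,j}\ge a$. As $J+1\le4^J$, there is a largest $j_p\le J$ with $\theta_{p,j_p}\ge4^{-J}a$. The terms after it add up to at most $J4^{-J}a\le a/4$, so
\begin{equation}
\sum_{j=0}^{j_p}\theta_{p,j}\ge\frac{3a}4. \label{level}
\end{equation}

\emph{Step 2: a curve.} We use the tent functions
\begin{equation*}
\phi(u)=\max\{3-|u+1|,0\},\qquad\psi(u)=\max\{2-|u+1|,0\}.
\end{equation*}
Define a vector $b$ and a curve $\zeta(\tau)$, with coordinates indexed by $0$ and by the pairs $(p,j)$ with $p\in P$ and $0\le j\le j_p$, as follows:
\begin{align*}
b_{p,j}&=\frac18\sqrt{\frac{\theta_{p,j}}{\ell_j}},&\zeta_{p,j}(\tau)&=b_{p,j}\,\ell_j\,\phi\Big(\frac{\tau-p}{\ell_j}\Big),\\
b_0&=\frac{2^{-J}a}8,&\zeta_0(\tau)&=b_0\sum_{p\in P}\ell_{j_p}\,\psi\Big(\frac{\tau-p}{\ell_{j_p}}\Big).
\end{align*}
The tents belonging to $p$ vanish outside $(p-4\ell_0,p+2\ell_0)$, and these intervals are disjoint. So at most one $p$ is active at any time, and each coordinate $\zeta_i$ is $b_i$-Lipschitz. From $\theta_{p,j}\le a$ and $2^Ja\le1$ we obtain
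\begin{equation}
b_0^2+\sum_{j=0}^{j_p}b_{p,j}^2\le\frac{1+4/3}{64}<\frac1{25},\qquad
\Vert\zeta(\tau)\Vert^2\le\frac{4+9\cdot4/3}{64}=\frac14. \label{norms}
\end{equation}
In particular, $\zeta$ is $\frac15$-Lipschitz.

If $\zeta_0(\tau)>0$, then for some $p$ and all $j\le j_p$ the number $(\tau-p)/\ell_j$ lies in $(-3,1)$, where $\phi\ge1$. Hence \eqref{level} gives
\begin{equation}
\zeta_0(\tau)>0\ \Longrightarrow\ b^T\zeta(\tau)\ge\frac1{64}\sum_{j=0}^{j_p}\theta_{p,j}>\frac a{100}. \label{high}
\end{equation}
Also, since $\psi\ge1$ on $[-1,0]$ and $\ell_{j_p}\ge\ell_J$,
\begin{equation}
\zeta_0(\tau)\ge b_0\ell_J=8^{-J-1}\quad\text{for }\tau\in[p-\ell_J,p],\ p\in P. \label{out}
\end{equation}

\emph{Step 3: sampling the curve.} Let $z_s=\zeta(\tau_s)$ and $h_s=(z_s-z_{s+1})/\eta_s$. Then $\Vert h_s\Vert\le1/5$, and $0\le b-h_s\le2b$ coordinatewise. We claim that
\begin{equation}
(b-h_s)^Tz_s<\frac38\,\eta(\tau_s),~s=1,\cdots,t. \label{defect}
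\end{equation}
Only the coordinates $i$ with $z_{s,i}>0$ contribute. Their tents belong to a single $p$, and we separate them according to whether $\tau_s$ precedes the peak.

The tent $(p,j)$ is positive and before its peak only if $\tau_s\in(p-4\ell_j,p-\ell_j)$. This holds for at most one $j$, and implies $\theta_{p,j}\le\eta(p-\ell_j)\le\eta(\tau_s)$. The contribution is then at most
\begin{equation*}
6b_{p,j}^2\ell_j=\frac{6}{64}\,\theta_{p,j}\le\frac{6}{64}\,\eta(\tau_s).
\end{equation*}
If the tent of coordinate $0$ is before its peak, then $\tau_s<p-\ell_{j_p}$, and it contributes at most
\begin{equation*}
4b_0^2\ell_{j_p}\le\frac4{64}\,4^{-J}a\le\frac4{64}\,\theta_{p,j_p}\le\frac4{64}\,\eta(\tau_s).
\end{equation*}
Every other positive coordinate decreases with slope $b_i$ until it vanishes. If $z_{s,i}\ge b_i\eta_s$, then $h_{s,i}=b_i$ and it contributes nothing. By \eqref{norms} and the Cauchy--Schwarz inequality, those with $0<z_{s,i}<b_i\eta_s$ contribute at most
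\begin{equation*}
2\sum_ib_iz_{s,i}\le\min\Big\{\frac{2\eta_s}{25},\frac15\Big\}\le\frac15\,\eta(\tau_s).
\end{equation*}
Since $10/64+1/5<3/8$, the claim follows.

\emph{Step 4: the instance.} We append $t$ coordinates $y_1,\cdots,y_t$, with unit vectors $e_1,\cdots,e_t$, and write $x=(z,y)$. Let $\X=\{x\ge0:\Vert x\Vert\le1\}$. Put $\rho_s=\eta(\tau_s)/2$ for $s\le t$, $\rho_{t+1}=0$, $e_{t+1}=0$, and
\begin{equation*}
x_s=(z_s,\ \rho_se_s),\qquad g_s=\Big(h_s,\ \nu_se_s-\frac{\rho_{s+1}}{\eta_s}e_{s+1}\Big),
\end{equation*}
where $\nu_s>0$ is chosen so that $\Vert g_s\Vert=1$. As $\Vert h_s\Vert\le1/5$ and $\rho_{s+1}/\eta_s\le1/2$, we have $\nu_s>3/4$. By \eqref{norms}, all $x_s$ lie in $\X$. Since $\rho_s-\eta_s\nu_s<0$, the positive part of $x_s-\eta_sg_s$ is $x_{s+1}$, which is therefore its projection onto $\X$.

Let $A_s(x)=b^Tz_s+g_s^T(x-x_s)$. If $x=(z,y)\ge0$ and $y_s=0$, then
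\begin{equation*}
A_s(x)-b^Tz\le(b-h_s)^Tz_s-(b-h_s)^Tz-\nu_s\rho_s<0
\end{equation*}
by \eqref{defect}. This applies to $x=0$ and to every $x_r$ with $r\ne s$. Consequently, the convex $1$-Lipschitz function $F=\max_{s\le t}A_s$ satisfies $F(0)<0$ and $F(x_s)=b^Tz_s\ge0$, and it coincides with $A_s$ near $x_s$.

Let $\pi(x)$ denote the coordinate of $x$ with index $0$, and define
\begin{equation*}
f(x)=\max\Big\{F(x)-F(0),\ \min\Big\{\pi(x),\frac a{100}\Big\}\Big\}.
\end{equation*}
Both entries of the maximum are quasiconvex and $1$-Lipschitz, hence so is $f$. On $\X$ we have $f\ge0=f(0)$, so we may take $x^*=0$. By \eqref{high} and $F(0)<0$, the first entry is strictly larger than the second at every $x_s$. Thus $\nabla f(x_s)=g_s$. Moreover, \eqref{lower} holds because $f\ge A_s-F(0)$ with equality at $x_s$. So $x_1,\cdots,x_t$ are the iterates of PSG for $f$. Finally, \eqref{mass} and \eqref{out} give $\pi(\bar x)\ge W_J/(64\cdot32^J)$. \qed
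\end{proof}

\begin{proof}[of Theorem \ref{general}]
Fix $0<a<1$ and let $\bar v=\sum_sw_sv_s$, with $v_s$ from Lemma \ref{up}. Quasiconvexity gives $f(\bar v)\le2a$, so
\begin{equation*}
f(\bar x)\le f(\bar v)+\Vert\bar x-\bar v\Vert\le4a+2\sum_{s=1}^tw_s2^{-J_s(a)}.
\end{equation*}
This proves the upper bound.

For the lower bound, let $\E'\le\E(\eta,w)$ be the worst-case error over the instances with $g_s=\nabla f(x_s)$ and $\Vert g_s\Vert=1$. It suffices to show that $\Psi\le8a$ for every $a>100\,\E'$. Since $\Psi\le1$, we may assume $6a<1$. For every $J\ge0$ we have
\begin{equation*}
W_J\le32^Ja.
\end{equation*}
Indeed, this follows from Lemma \ref{low} if $2^Ja\le1$, and from $W_J\le1$ otherwise.

If $J_s(a)=J$, the first $J$ terms of the sum in \eqref{depth} add up to at most $a$. By monotonicity in $j$, the first $6J$ terms add up to at most $6a$, and they do not increase when $a$ is replaced by $6a$. Hence $J_s(6a)\ge6J$, and
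\begin{equation*}
\Psi\le6a+\sum_{J\ge0}64^{-J}W_J\le6a+a\sum_{J\ge0}2^{-J}=8a,
\end{equation*}
as required. \qed
\end{proof}

\begin{remark}\label{r1}
For the step-size \eqref{size}, we have
\begin{equation*}
\frac{a\sqrt s}2-1\le J_s(a)\le a\sqrt s.
\end{equation*}
The right inequality holds because each term in \eqref{depth} is at least $1/\sqrt s$. For the left one, we may assume $a\sqrt s>2$. Then $m=\lfloor s/2\rfloor\ge s/4$ satisfies $\tau_s-\tau_m\ge\sqrt s/2>1/a$, so each term is at most $\eta_m\le2/\sqrt s$. Together with $\Psi\le1$, this gives $\Lambda\le\Psi\le2\Lambda$, where
\begin{equation}
\Lambda=\inf_{a>0}\Big\{a+\sum_{s=1}^tw_s2^{-a\sqrt s}\Big\}. \label{laplace}
\end{equation}
The error is thus governed by the Laplace transform of the weights in the variable $\sqrt s$. The sums in \eqref{bound} and \eqref{laplace} are non-increasing in $a$. So each infimum is at least the smaller of its two terms at any chosen $a$, a fact we use in the next three remarks.
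\end{remark}

\begin{remark}\label{r2}
Take the weights \eqref{weight} with a fixed $k\ge-1$. For $t^{-1/2}\le a\le1$,
\begin{equation*}
\sum_{s=1}^tw_s2^{-a\sqrt s}=\Theta\big((a\sqrt t)^{-(k+2)}\big).
\end{equation*}
The lower estimate comes from the terms with $s\le a^{-2}$. For the upper one, the terms with $i-1<a\sqrt s\le i$ contribute $\mathcal O(2^{-i}i^{k+2}(a\sqrt t)^{-(k+2)})$, which is summable over $i\ge1$. The two terms in \eqref{laplace} are therefore comparable at $a=t^{-(k+2)/(2k+6)}$, which proves Theorem \ref{main}(i). For example, $k=-1,0,2$ give the rates $t^{-1/4}$, $t^{-1/3}$ and $t^{-2/5}$.
\end{remark}

\begin{remark}\label{r3}
For any weights and $a=\log_2t/(4\sqrt t)$, the sum in \eqref{laplace} is at least $t^{-1/4}\ge a$. Hence $\Lambda\ge\log_2t/(4\sqrt t)$. Conversely, choosing $a=\log_2t/\sqrt t$ gives
\begin{equation*}
\Lambda\le\frac{1+\log_2t}{\sqrt t}+\sum_{s<t/4}w_s.
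\end{equation*}
The weights \eqref{weight} satisfy $w_s=2^{-k}w_{4s}$, so the last sum is at most $2^{-k}\le t^{-1/2}$ when $k\ge\frac12\log_2t$. This proves Theorem \ref{main}(ii).

In contrast, the best iterate has error at most $3/(2\sqrt t)$. Indeed, unless some iterate is optimal, \eqref{lower} applies with $v=x^*$ at every step, and the proof in \cite{ZZX} bounds $\frac1t\sum_sf(x_s)$ by this quantity. So the equality between weights fixed in advance and weights chosen in hindsight \cite[Theorem 2.1]{ZZX2} fails for quasiconvex functions, by a factor of order at least $\log t$.
\end{remark}

\begin{remark}\label{r4}
For the plain average, the time-varying step-size is better than every constant one. If $\eta_s\equiv c$, then $J_s(a)=0$ for $(s-1)c<1/a$, and $J_s(a)=\lfloor a/c\rfloor$ otherwise. With $q=\min\{1,\lceil1/(ac)\rceil/t\}$, we get
\begin{equation*}
\max\{q,2^{-a/c}\}\le\frac1t\sum_{s=1}^t2^{-J_s(a)}\le q+2^{1-a/c}.
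\end{equation*}
For $c=1/\sqrt t$, the usual optimal choice in the convex case, taking $a=t^{-1/4}$ shows that the error is $\Theta(t^{-1/4})$.

For general $c$, let $\delta=(\log_2t/t)^{1/3}$ and $a=\delta/2$. Either $q\ge a$, or else $a/c<a^3t=\frac18\log_2t$ and so $2^{-a/c}>t^{-1/8}\ge a$. Hence $\Psi\ge\delta/2$. On the other hand, $c=\delta/\log_2t$ and $a=\delta$ give $\Psi\le2\delta+3/t$. The best constant step-size, tuned with knowledge of $t$, thus has error $\Theta((\log t/t)^{1/3})$, while \eqref{size} has error $\Theta(t^{-1/3})$.
\end{remark}

\begin{remark}\label{r5}
The dimension in Lemma \ref{low} grows with $t$, and we do not claim Theorem \ref{main}(ii) in a fixed dimension. The rate in Theorem \ref{main}(i), however, already occurs in $\R^3$. Let $1\le m\le t$ and $\beta=1/(16\sqrt m)$. For $x=(u,v,y)$ and $\X=[0,\frac12]^3$, define
\begin{equation*}
F=\beta(u+v)+\sqrt{1-2\beta^2}\,y,\qquad f=\max\{F,\min\{u,\beta/4\}\}.
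\end{equation*}
Start from $x_1=(\frac14,\frac12,0)$ and use the unit vectors $g_s=\nabla F$. As long as $u_s>0$, we have $v_s=u_s+\frac14$. Hence $f=F$ at every iterate, and \eqref{lower} follows from $f\ge F$. With the step-size \eqref{size}, $u_s\ge\frac14-2\beta\sqrt m=\frac18$ for $s\le m$, so
\begin{equation}
f(\bar x)-f(0)\ge\min\Big\{\frac18\sum_{s=1}^mw_s,\ \frac1{64\sqrt m}\Big\}. \label{simple}
\end{equation}
For the weights \eqref{weight} and $m=\lceil t^{(k+2)/(k+3)}\rceil$, this is of order $t^{-(k+2)/(2k+6)}$.

Moreover, no other step-size rule improves this order for the weights \eqref{weight}, even a non-monotone or adaptive one. Take $y\in\R^m$, $\X=[0,\frac12]^2\times[0,\beta]^m$, $F=\max\{\beta(u+v),y_1,\cdots,y_m\}$ and $x_1=(\frac14,\frac12,\beta,\cdots,\beta)$, and define $f$ as before. Let $g_s$ be the gradient of the active piece $y_s$ for $s\le m$, and of any active piece of $F$ afterwards. For any positive step-sizes, $u_s=\frac14$ for $s\le m$, and $v_s=u_s+\frac14$ whenever $u_s>0$. So \eqref{lower} and \eqref{simple} hold again.
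\end{remark}

\end{document}
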